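\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\CL}{\mathcal C_\Lambda}
\newcommand{\MM}{\mathcal M}
\newcommand{\JJ}{\mathcal J_n}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\begin{center}
{\Large\sc Goodness-of-fit for parametric copula models\\[1mm] at the rate of independence testing}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent From $n$ observations in dimension $d\ge2$, we test whether the law of the data admits a copula in a given family. The margins are unknown, and alternatives are separated from the whole semiparametric model in total variation. The family only has to have polynomial covering numbers for the supremum norm of distribution functions: its members may be unbounded, irregular or singular.

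For ordinal data with $m$ categories per variable, where $\log^2n\le m$ and $m^{d/2}\le n/\log^5n$, our test has separation rate $m^{d/4}/\sqrt n$, the rate of independence testing. A factor of at most $\log^2n$ is lost in one case, that of sparse two-way tables with very rare categories. For continuous data, when the null and alternative copula densities lie in a ball of $B^s_{1,\infty}$, a rank test free of $s$ has the rate $(n/\sqrt{\log\log n})^{-2s/(4s+d)}$, for every $s>0$ and with no boundedness assumption. If one member of the family has a density bounded from below on some cube, neither rate can be improved, even when the margins are known. The tests are randomized and use an exhaustive search.
\end{abstract}

\section{Introduction}

By Sklar's Theorem, every distribution function on $\mathbb R^d$ can be written
$$H(x_1,\dots,x_d)=C(F_1(x_1),\dots,F_d(x_d))$$
for some copula $C$. A copula model requires $C$ to belong to a family $\CL=\{C_\lambda,\lambda\in\Lambda\}$ and leaves the margins $F_i$ free. With continuous margins, one obtains the Gaussian, Student, Clayton or Gumbel models of finance and insurance. With discrete margins, one obtains the threshold models for ordinal data, such as the polychoric model \cite{Ols}. We ask how much the unknown margins cost when the fit of such a model is tested.

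Many goodness-of-fit tests are available for continuous margins; see the review \cite{GRB}, as well as \cite{Fer,BRS,FRW,CEL,BG}. These works study limit laws, consistency and local power. The minimax problem was considered by Gayraud and Tribouley \cite{GT}, whose paper is our starting point. They give the adaptive $L_2$ rate for $d=2$ and for bounded copula densities in $B^s_{p,\infty}$ with $p\ge2$ and $s\ge1/2$. They ascribe the constraint on $s$ to the use of ranks, and they leave open the case $p<2$, which they relate to the poor behaviour of their test for the Clayton copula. Note that boundedness excludes the four families named above, and that the density of a tail-dependent bivariate copula is never in $L_2$.

For the independence copula much more is known \cite{Batu,ADK,DK,BKS}. In a table with $m$ categories per variable, about $m^{d/2}/\varepsilon^2$ observations are necessary and sufficient to detect a departure $\varepsilon$ from independence in total variation \cite{ADK}. This may be far less than the number $m^d$ of cells. Acharya, Daskalakis and Kamath \cite{ADK} obtain this result by learning the null law in $\chi^2$ divergence, which for a product law amounts to learning its margins.

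For another copula this argument meets two obstacles. Take $d=2$ and $n\asymp m/\varepsilon^2$. The empirical margins are wrong by $n^{-1/2}$, that is by about $\varepsilon\sqrt m$ categories, so that the plug-in table has no reason to be close to the true one unless the copula is smooth enough. Next, an estimator which is accurate in Hellinger distance does not suffice, because testing with a Hellinger tolerance requires in general almost as many observations as there are cells \cite{DKW}. See \cite{BW} for a discussion of composite hypotheses in large tables.

We remove both obstacles for every family with polynomial covering numbers (assumption {\bf A0} below). Separation is measured by the total variation distance from the law of the data to the model.
\begin{itemize}
\item For tables with $\log^2n\le m$ and $m^{d/2}\le n/\log^5n$, the model can be tested at the rate $m^{d/4}/\sqrt n$. No density is needed, and the level is controlled uniformly over all parameters and all margins. Only when $d=2$, $m^2\log n>n$ and some categories are very rare do we lose a factor, of at most $\log^2n$.
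\item For continuous margins and copula densities in a ball of $B^s_{1,\infty}$, a rank test achieves the adaptive rate of the problem with known margins. This holds for all $s>0$, and it covers the spaces $B^s_{p,\infty}$ for all $p\ge1$ as well as unbounded densities.
\end{itemize}
Matching lower bounds hold for each family having a member whose density is bounded from below on a cube. To our knowledge, the first result was known only for the independence copula, and the second is new for general families.

The proofs rest on two properties shared by all copulas. After a suitable random perturbation of the cells, the tables generated by one copula form a set of Hellinger doubling dimension $O(m)$ (Lemma \ref{dim}). Moreover, the cells where an estimated table is much too small can be covered by envelopes learned at all scales (Lemma \ref{env}).

Section 2 introduces tables and Besov balls, and Section 3 the procedures. The minimax criteria are defined in Section 4 and the theorems are stated in Section 5. Examples and a discussion follow in Sections 6 and 7. The upper bounds are proved in Section 8, the lower bounds in Section 9, and the lemmas in the appendices.

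\section{Discretization Setting}

The dimension $d\ge2$ is fixed. A copula is identified with its probability measure on $[0,1]^d$. We write $\|\cdot\|$ for the total variation norm, which is the $\ell_1$ or $L_1$ norm for densities, and $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

\subsection{Tables and thresholds}

The model $\MM$ is the set of the laws of $(T_1(U_1),\dots,T_d(U_d))$, where $U$ has law $C\in\CL$ and the $T_i$ are nondecreasing. These are the laws admitting a copula in $\CL$. Set
$$\Delta(P)=\inf_{Q\in\MM}\|P-Q\|.$$
Applying nondecreasing maps to the coordinates preserves $\MM$, and hence does not increase $\Delta$.

A \emph{table} is a probability on $[m]^d$, where $[m]=\{1,\dots,m\}$. We put $N=m^d$ and take $m=2^J$, as empty categories can always be added. \emph{Thresholds} are arrays $t$ with $0=t_{i,0}\le\dots\le t_{i,m}=1$ for $i\le d$. A copula $C$ and thresholds $t$ define the table
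$$p_{C,t}(x)=C\Big(\prod_{i=1}^d(t_{i,x_i-1},t_{i,x_i}]\Big).$$
The thresholds of a table are its cumulative marginal probabilities; those of $p_{C,t}$ are $t$. Retracting $\mathbb R$ monotonically onto $[m]$ shows that, for a table $p$, $\Delta(p)$ is the infimum of $\|p-p_{C,t}\|$ over $C\in\CL$ and all $t$. We shall use
\begin{equation}\label{lip}
\|p_{C,t}-p_{C',t'}\|\le2^dN\|C-C'\|_\infty+2\sum_{i,k}|t_{i,k}-t'_{i,k}|,
\end{equation}
where $\|\cdot\|_\infty$ is applied to distribution functions.

For $0\le j\le J$, let $\Pi_j$ average a function over each dyadic box of $[m]^d$ of side $2^j$. Define the Markov kernel
$$S=\sum_{j=0}^J\pi_j\Pi_j,\qquad\pi_j=2^{-j-2}\ (j\ge1),\qquad\pi_0=1-\sum_{j=1}^J\pi_j\ge\frac34 .$$

\subsection{Besov balls}

Fix $0<s_{\min}<s_{\max}$ and a power of two $r>\max(1,s_{\max})$. Let $\omega_k(f,\delta)$ be the $L_1$ modulus of smoothness of order $k$ on $[0,1]^d$.

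\begin{definition}
For $s\in[s_{\min},s_{\max}]$, the ball $B(s,M)$ is the set of copula densities $c$ such that $\omega_r(c,\delta)\le M\delta^s$ for all $\delta\in(0,1]$.
\end{definition}

These are balls of $B^s_{1,\infty}$, a space which contains $B^s_{p,\infty}$ for every $p\ge1$. We use two classical facts \cite{JS}. First, for $f\in L_1$ and $\delta\le1$ there is $g$ such that
\begin{equation}\label{Kf}
\|f-g\|+\delta^k\sum_{|\beta|=k}\|\partial^\beta g\|\le K\omega_k(f,\delta),
\end{equation}
with $K=K(d,k)$. Second, Marchaud's Inequality $\omega_1(f,\delta)\le K\delta(\|f\|+\int_\delta^1\omega_r(f,y)y^{-2}dy)$ gives, for $c\in B(s,M)$ and with $K=K(d,r,M)$,
\begin{equation}\label{march}
\omega_1(c,\delta)\le K\delta^{s\wedge1}\log(e/\delta),\qquad\text{and}\qquad\omega_1(c,\delta)\le K\delta^s\ \text{ if }s\le3/4 .
\end{equation}

\section{Statistical Procedures}

Split the sample into parts $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of size $n'=\lfloor n/5\rfloor$ and a remainder $\mathcal I_3$. The number of categories ranges over
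$$\JJ=\{m=2^J:\ \log^2n\le m,\ \ m^{d/2}\le n/\log^5n\},$$
and we set
$$\delta_n=\Big(\frac{\log n}{n'}\Big)^{1/2},\qquad\ell=\frac{\log^2n}{\sqrt{mn}}.$$
Uniformly in $m\in\JJ$, one has $m\ell\to0$ and $\ell/\delta_n^2\to\infty$. Let $\mathcal C_n\subset\CL$ be an $n^{-5}$-net of $\CL$ for $\|\cdot\|_\infty$, of minimal size.

The part $\mathcal I_0$ only serves to define the categories (Section 3.2). In Section 3.1 the other observations are drawn from a table $p$ supported by $\prod_i[m_i]$, with known $m_i\le m$. All thresholds considered there satisfy $t_{i,m_i}=1$.

\subsection{Procedures to estimate the table and its envelopes}

Let $\hat t$ be the thresholds of the empirical table of $\mathcal I_1$, and let $\hat p$ be the empirical table of $\mathcal I_2$. We rely on the following result.

\begin{proposition}[Le Cam \cite{LC}, Birg\'e \cite{B83,B06}]\label{LCB}
Let $\mathcal Q$ be a set of laws on a finite set and let $D\ge1$. Assume that, for all $R>0$, each Hellinger ball of radius $R$ in $\mathcal Q$ is covered by $e^D$ sets of diameter at most $R/2$. Then there is an estimator $\hat Q\in\mathcal Q$, based on $n$ draws, such that $\PP_Q(h^2(Q,\hat Q)>KD/n)\le e^{-D}$ for all $Q\in\mathcal Q$. The constant $K$ is universal.
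\end{proposition}

\paragraph{The fitted table.} Move each observation of $\mathcal I_2$ independently by the kernel $S$. Apply Proposition \ref{LCB} to the moved sample and to the set
\begin{equation}\label{model}
\{Sp_{C,t'}:\ C\in\mathcal C_n,\ |t'-\hat t|_\infty\le\delta_n\},
\end{equation}
with $D=K_dm+\log|\mathcal C_n|$, where $K_d\ge1$ is the constant of Lemma \ref{dim}. Write the estimator as $Sq$, where $q=p_{C,t'}$ for some $(C,t')$ as in (\ref{model}). The thresholds of $q$ are thus fitted to the joint table, and not only to its margins.

\paragraph{The envelopes.} Let $L_*\ge1$ be the smallest power of two with $L_*^2\ge m/\log^3n$, and let $L\in\{1,2,4,\dots,L_*\}$. Let $\Theta$ be the set of thresholds $t'$ such that
$$|(t'_{i,k'}-t'_{i,k})-(\hat t_{i,k'}-\hat t_{i,k})|\le3\delta_n(t'_{i,k'}-t'_{i,k})^{1/2}\quad\text{for all $i$ and }k<k'.$$
Choose an $L\ell$-net $\Theta_L\subset\Theta$ of minimal size for $|\cdot|_\infty$, and put
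$$\mathcal Q_L=\{p_{C,t'}:C\in\mathcal C_n,\ t'\in\Theta_L\},\qquad\eta_L=8\log(n|\mathcal Q_L|)/n'.$$
For a table $a$ and $z\in\mathbb Z^d$, write $a^{[k]}(z)=\sum_{|x-z|_\infty\le k}a(x)$. For $a,b\in\mathcal Q_L$, define
\begin{gather*}
E_{ab}=\{z\in\mathbb Z^d:\ a^{[2L]}(z)>8\,b^{[4L]}(z)\},\\
f_{ab}(x)=\frac{\mathrm{card}\{z\in E_{ab}:|z-x|_\infty\le3L\}}{(6L+1)^d},\qquad\beta_{ab}=\frac{\sum_{z\in E_{ab}}b^{[4L]}(z)}{(6L+1)^d}.
\end{gather*}
Call $b$ \emph{admissible} if $\hat p(f_{ab})\le2\beta_{ab}+\eta_L$ for all $a\in\mathcal Q_L$, where $\hat p(f)$ is the mean of $f$ under $\hat p$. This rule is a multiplicative variant of selection by Scheff\'e sets \cite{DL}. Pick an admissible $b$ and set $U_L=b^{[5L]}/(10L+1)^d$. If there is none, set $U_L=0$.

Let $\bar U$ be the arithmetic mean of the $U_L$. The weights of the test are
$$G=\frac15\Big(Sq+U_1+\bar U+\hat p+\frac1N\Big),\qquad\text{so that}\quad\sum_{x\in[m]^d}G(x)\le1 .$$
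The term $\hat p$ plays the role of the flattening of \cite{DK}.

\subsection{Test Procedures}

Take a Poisson number of observations from $\mathcal I_3$, with mean $n'$, and let $Z_x$ be the count of the cell $x$. Our statistic is that of \cite{ADK}, with the weights $G$:
$$T=\sum_{x\in[m]^d}\frac{(Z_x-n'q(x))^2-Z_x}{n'G(x)}.$$
We set $T=0$ if $\mathcal I_3$ is too small for the Poisson draw. For $y\ge1$, the \emph{basic test} rejects when $T>\mu\sqrt{Ny}$, where $\mu$ is the constant of Proposition \ref{basic}.

\paragraph{Ordinal data.} If $N\log n\le n$, the test $D_{m,y}$ is the basic test. Otherwise, call a category \emph{frequent} if its marginal frequency in $\mathcal I_0$ is at least $3\ell$. For large $n$ each variable has one, since $m\ell\to0$. Merge every other category with the nearest frequent category on its left or, failing that, with the first frequent one. Then $D_{m,y}$ is the basic test on the merged table.

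\paragraph{Continuous data.} For each $m\in\JJ$, cut each axis at the order statistics of $\mathcal I_0$ of ranks $\lfloor kn'/m\rfloor$, $0<k<m$, and apply the basic test with $y=2\log\log n$. The test $D_\Lambda$ rejects if one of these tests does. It depends on the data through their ranks only, and it does not use $s_{\min}$, $s_{\max}$ or $M$.

\section{Minimax Theory}

\subsection{Minimax hypothesis testing Problem}

The risk of a possibly randomized test $D$ of a set of laws $\mathcal H$ against a set $\Gamma$ is
$$\mathcal R(D;\mathcal H,\Gamma)=\sup_{P\in\mathcal H}\PP_P(D=1)+\sup_{P\in\Gamma}\PP_P(D=0).$$
For ordinal data, the null hypothesis $\mathcal H_m$ consists of the tables in $\MM$, and $\Gamma_m(v)$ consists of the tables with $\Delta(p)\ge v$. A sequence $v_n$ is the \emph{minimax rate} if the smallest risk against $\Gamma_m(av_n)$ is, for large $n$, arbitrarily close to $1$ for small $a$ and arbitrarily close to $0$ for large $a$. Our candidate is
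$$v_n(m)=m^{d/4}/\sqrt n .$$

\subsection{Adaptation}

For continuous data, the null hypothesis $\mathcal H_c$ consists of the laws in $\MM$ with continuous margins. Following \cite{Spo,Ing,GT}, the alternative is a union over the unknown smoothness. Set
$$w_n(s)=\big(n/\sqrt{\log\log n}\,\big)^{-2s/(4s+d)}.$$
Let $\Gamma_c(a)$ be the set of laws $P$ with continuous margins such that, for some $s\in[s_{\min},s_{\max}]$, the copula density of $P$ lies in $B(s,M)$ and $\Delta(P)\ge a\,w_n(s)$. The \emph{adaptive minimax rate} is defined as above, with $\Gamma_c(a)$ as the alternative.

\section{Main results}

The size of the family is controlled by the following assumption.
\begin{itemize}
\item {\bf A0:} there is $A>0$ such that, for every $\delta\in(0,1/2]$, the family $\CL$ contains a $\delta$-net for $\|\cdot\|_\infty$ with at most $\delta^{-A}$ elements.
\end{itemize}
It bears on distribution functions only. In particular it holds for any single copula.

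\subsection{Lower Bound}

\begin{itemize}
\item {\bf AInf:} there are $C_0\in\CL$, a cube $Q_0$ and $b_0>0$ such that $C_0$ dominates $b_0$ times the Lebesgue measure on $Q_0$.
\end{itemize}

\begin{theorem}\label{lower}
Assume {\bf A0} and {\bf AInf}.
\begin{enumerate}
\item[(i)] For each $\alpha\in(0,1)$ there is $a>0$ such that, for large $n$ and all $m\in\JJ$,
$$\inf_D\mathcal R\big(D;\mathcal H_m,\Gamma_m(a\,v_n(m))\big)\ge\alpha .$$
\item[(ii)] If $C_0$ has a density in $B(s_{\max},M/2)$, there is $a>0$ such that
$$\lim_{n\to\infty}\inf_D\mathcal R\big(D;\mathcal H_c,\Gamma_c(a)\big)=1 .$$
\end{enumerate}
Both bounds remain true if the margins are known to be uniform.
\end{theorem}

\subsection{Upper Bound}

For a table $p$, put $\tau(p)=0$ if $m^d\log n\le n$. Otherwise let $\tau(p)$ be the sum, over all variables, of the marginal probabilities that do not exceed $7\ell$. Thus
\begin{equation}\label{tau}
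\tau(p)\le7dm\ell=7d\log^2n\,\sqrt{m/n}.
\end{equation}

\begin{theorem}\label{upper}
Assume {\bf A0}.
\begin{enumerate}
\item[(i)] Let $\alpha\in(0,1)$ and $y=2/\alpha$. There are $K$ and $n_0$, depending only on $(d,A,\alpha)$, such that for all $n\ge n_0$, $m\in\JJ$ and tables $p$ on $[m]^d$,
\begin{align*}
\PP_p(D_{m,y}=1)&\le\alpha\quad\text{if }p\in\mathcal H_m,\\
\PP_p(D_{m,y}=0)&\le\alpha\quad\text{if }\Delta(p)\ge Kv_n(m)+2\tau(p).
\end{align*}
\item[(ii)] One has $\sup_{P\in\mathcal H_c}\PP_P(D_\Lambda=1)\to0$. If moreover the members of $\CL$ have densities in $B(s_{\max},M)$, there is $K$ such that
$$\sup_{P\in\Gamma_c(K)}\PP_P(D_\Lambda=0)\to0 .$$
When $s_{\min}>1-d/4$, this remains true if $\Delta(P)$ is replaced, in the definition of $\Gamma_c$, by the larger distance $\inf_\lambda\|c-c_\lambda\|$ between copula densities.
\end{enumerate}
\end{theorem}

\subsection{Optimality}

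\begin{theorem}\label{opt}
Assume {\bf A0} and {\bf AInf}, and let $m=m_n\in\JJ$. The minimax rate for ordinal data is $m^{d/4}/\sqrt n$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge3$;
\item[(b)] $d=2$ and $m^2\log n\le n$;
\item[(c)] $d=2$ and the alternative is restricted to the tables whose marginal probabilities are all at least $\kappa/m$, for a fixed $\kappa\in(0,1]$.
\end{enumerate}
In the remaining case, the upper and lower bounds differ by a factor $O(\log^2n)$. If the members of $\CL$ have densities in $B(s_{\max},M/2)$, the adaptive minimax rate for continuous data is $w_n(s)$, whether the margins are known or not.
\end{theorem}

This follows from Theorems \ref{lower} and \ref{upper}. Indeed $\tau(p)=0$ in case (b), and also in case (c) for large $n$ because $m\ell\to0$. In case (a), either $\tau(p)=0$, or $m^d>n/\log n$ and (\ref{tau}) is $o(v_n(m))$.

\section{Examples}

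\paragraph{Assumption A0.} Copulas are Lipschitz functions, so $C\le C'$ implies $\int(C'-C)\,du\ge\kappa_d\|C'-C\|_\infty^{d+1}$ for some $\kappa_d>0$. Every pointwise ordered family therefore satisfies {\bf A0}. This covers the bivariate Clayton, Gumbel, Frank and Student (fixed degrees of freedom) families over their \emph{whole} parameter range, up to perfect dependence. The Gaussian copulas with arbitrary correlation matrix are covered too, since Plackett's identity bounds $\|C-C'\|_\infty$ by $\sum_{i<j}|\arcsin\varrho_{ij}-\arcsin\varrho'_{ij}|$. So are the Marshall--Olkin copulas, which have a singular part but are Lipschitz in their parameters. All these families satisfy {\bf AInf}. Assumption {\bf A0} is preserved by finite unions, and by mixtures of a fixed number of components with unknown weights.

\paragraph{Besov regularity.} Suppose that $c$ is $C^1$ in the open cube and that, for each $i$, the integral of $|\partial_ic|$ over the other coordinates is at most $K/(u_i(1-u_i))$. The strips of width $2\delta$ along the faces have mass $O(\delta)$, so $\omega_1(c,\delta)=O(\delta\log(e/\delta))$. Hence $c$ lies in a ball $B(s,M)$ for each $s<1$. For the bivariate Clayton copula with parameter $\theta>0$ one has $|u_i\,\partial_i\log c|\le1+\theta$. The results for continuous data thus apply to the Clayton family with $0<\theta\le\theta_{\max}$, for any $s_{\max}<1$ and large enough $M$, although none of its densities is square integrable.

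\section{Discussion}

Within the range of Theorem \ref{opt}, the rate of testing does not depend on the copula model, and the unknown margins cost at most a constant factor.

The choice of the distance matters. The quantity $\Delta(P)$ measures how well the model can reproduce the law of the data, and it is finite for all copulas. It is not the $L_2$ distance of \cite{GT}, so our theorems do not contain theirs. For $s\le1-d/4$ we make no claim of optimality for distances between the copula densities themselves.

Several questions are left open. We do not know whether the term $\tau(p)$ can be removed when $d=2$. Tables with very unequal sides are covered only through their longest side, which need not be optimal. Finally, our procedures search over exponentially many thresholds, and we do not know whether the same guarantees can be obtained in polynomial time.

\section{Proof of Theorem \ref{upper}}

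From now on $n$ is large and $K$ is a constant which may change from line to line. In Sections 8.1 and 8.2 it depends only on $d$ and $A$, and on $r$ in Lemma \ref{approx}. By Bernstein's Inequality, if $\hat p$ is the empirical law of $n'$ draws from $p$ and $0\le f\le1$, then with probability at least $1-2e^{-z}$,
\begin{equation}\label{bern}
|\hat p(f)-p(f)|\le\sqrt{2z\,p(f)/n'}+z/n',
\end{equation}
and consequently
\begin{equation}\label{bern2}
\hat p(f)\le2p(f)+4z/n',\qquad p(f)\le2\hat p(f)+4z/n'.
\end{equation}

\subsection{Auxiliary results}

The four lemmas below are proved in Appendices A to D.

\begin{lemma}\label{dim}
For all tables $p$ and $q$,
\begin{equation}\label{huber}
\sum_x\frac{(p(x)-q(x))^2}{|p(x)-q(x)|+Sq(x)}\le32\,h^2(Sp,Sq).
\end{equation}
For any copula $C$, table $q$ and $R>0$, the laws $Sp_{C,t}$ such that $h(Sp_{C,t},Sq)\le R$ can be covered by $e^{K_dm}$ sets of Hellinger diameter at most $R/2$. The constant $K_d$ depends only on $d$.
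\end{lemma}

\begin{lemma}\label{env}
Let $p=p_{C,t}$ with $C\in\mathcal C_n$ and $t_{i,k}-t_{i,k-1}\ge\ell$ for all $i$ and $k\le m_i$. Set $\mathcal Z_L=\{x:p(x)>8(11L)^dU_L(x)\}$. With probability at least $1-K/n$,
$$p(\mathcal Z_L)\le K\Big(\frac{L_*}{L}\Big)^2\frac{\log n}{n}\qquad\text{for all }L\in\{1,2,4,\dots,L_*\}.$$
\end{lemma}

\begin{lemma}\label{mom}
Let the tables $p,q$ and the weights $G$ be fixed, with $G\ge1/(5N)$, $q\le7G$ and $p\le\rho G$ for some $\rho\ge N/n$. Let the $Z_x$ be independent Poisson variables with means $n'p(x)$. Put
$$\chi=n'\sum_x\frac{(p(x)-q(x))^2}{G(x)}.$$
Then $T=\chi+T_1+T_2$, where $\EE T_1=0$, $\EE T_1^2\le4\rho\chi$, and $T_2$ is a sum of independent centered variables $\xi_x$ such that
$$\sum_x\EE\xi_x^2\le KN(1+\chi/n),\qquad\sum_x\EE\xi_x^4\le K\rho^2N(1+\chi/n).$$
\end{lemma}

\begin{lemma}\label{approx}
Let $P$ have continuous margins and copula density $c$, and let $c'$ be the density of a member of $\CL$. Let $m\ge r$ and let all the gaps of $t$ lie in $[1/(2m),2/m]$. Let $t'$ be thresholds with $|t'-t|_\infty\le\gamma\le1$, and put $\varepsilon=\|p_{c,t}-p_{c',t'}\|$. Then
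\begin{align}
\Delta(P)&\le K\{\varepsilon+\omega_1(c,1/m)+\omega_1(c',1/m)\},\label{ap1}\\
\|c-c'\|&\le K\{\varepsilon+\omega_r(c-c',1/m)+\omega_1(c',\gamma)\}.\label{ap2}
\end{align}
\end{lemma}

\subsection{Errors of the basic test}

\begin{proposition}\label{basic}
Assume {\bf A0}. There are $\mu$ and $K_1$, depending only on $d$ and $A$, with the following property. Let $m\in\JJ$ and $y\ge1$, and let $p$ be a table on $\prod_i[m_i]$ with thresholds $t$. Suppose that $N\log n\le n$, or that $t_{i,k}-t_{i,k-1}\ge\ell$ for all $i$ and $k\le m_i$.
\begin{enumerate}
\item[(i)] If $p\in\MM$, then $\PP_p(T>\mu\sqrt{Ny})\le e^{-y}+K/\log^2n$.
\item[(ii)] If $\|p-p_{C,t'}\|\ge K_1(Ny)^{1/4}/\sqrt n$ whenever $C\in\CL$ and $|t'-t|_\infty\le2\delta_n$, then $\PP_p(T\le\mu\sqrt{Ny})\le1/y+K/\log^2n$.
\end{enumerate}
\end{proposition}

\begin{proof}
The Poisson draw exceeds $|\mathcal I_3|\ge2n'$ with exponentially small probability. We may thus treat the $Z_x$ as independent Poisson variables, independent of $(q,G)$.

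The following two facts hold with probability at least $1-K/n$, and we work on that event. First, $|\hat t-t|_\infty\le\delta_n$, by the Dvoretzky--Kiefer--Wolfowitz Inequality. Second, $p\le2\hat p+K\log n/n$ in all the $N\le n^2$ cells, by (\ref{bern2}) with $z=3\log n$. Hence
\begin{equation}\label{rho}
p\le\rho G,\qquad\text{where}\quad\rho=K\Big(1+\frac{N\log n}{n}\Big)\le\frac{K'\sqrt N}{\log^2n},
\end{equation}
the last inequality being due to $m\in\JJ$. Also $q\le\frac43Sq\le7G$, so Lemma \ref{mom} applies conditionally on $(q,G)$.

\medskip\noindent\emph{First type error.} Let $p=p_{C,t}$. By (\ref{lip}), replacing $C$ with the nearest member of $\mathcal C_n$ changes the law of the sample by at most $2^dNn^{-4}\le K/n^2$. So we assume $C\in\mathcal C_n$. We claim that, with probability at least $1-K/n$,
\begin{equation}\label{bias}
\chi\le K\sqrt N .
\end{equation}
The law $Sp$ belongs to the set (\ref{model}). By Lemma \ref{dim}, Proposition \ref{LCB} applies, and $\log n\le D\le Km$ by {\bf A0}. Thus $h^2(Sp,Sq)\le Km/n$ with probability at least $1-1/n$. Let $K_0\ge40\cdot11^d$ be a constant. In the cells where $p\le K_0G$ we have $|p-q|+Sq\le(K_0+12)G$. By (\ref{huber}), these cells contribute at most $Km\le K\sqrt N$ to $\chi$. If $N\log n\le n$, then (\ref{rho}) shows that there is no other cell when $K_0$ is large enough, and (\ref{bias}) is proved.

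Otherwise Lemma \ref{env} applies. A cell with $p>K_0G$ lies in $\mathcal Z_1$. It satisfies $q\le p$, so it contributes at most $n'p\cdot(p/G)$. We sort these cells according to the smallest $L\ge2$ such that $x\notin\mathcal Z_L$.

The cells with a given $L$ lie in $\mathcal Z_{L/2}$. They satisfy $p/G\le KL^d\log n$, because $G\ge U_L/(K\log n)$. Since $d\ge2$, their contribution is at most
$$KL^d\log n\cdot(L_*/L)^2\log n\le KL_*^d\log^2n .$$
Such cells exist only if $L_*\ge2$, in which case $L_*^2\le4m/\log^3n$ and $L_*^d\le K\sqrt N/\log^3n$. Summing over the $O(\log n)$ values of $L$ gives at most $K\sqrt N$.

The cells for which there is no such $L$ lie in $\mathcal Z_{L_*}$. By (\ref{rho}), they contribute at most $K\rho\log n\le K\sqrt N$. This proves (\ref{bias}).

On the event (\ref{bias}), Lemma \ref{mom} and Chebyshev's Inequality give
$$\PP(T_1>\sqrt N)\le K\rho/\sqrt N\le K/\log^2n .$$
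The Fuk--Nagaev Inequality \cite{Nag} states that, for independent centered variables and a universal constant $K$,
$$\PP\Big(\sum\xi_x>z\Big)\le\exp\Big(-\frac{z^2}{K\sum\EE\xi_x^2}\Big)+\frac{K\sum\EE\xi_x^4}{z^4}.$$
For $z=\frac\mu2\sqrt{Ny}$ and $\mu$ large, this is at most $e^{-y}+K\rho^2/N$, and also $\chi+\sqrt N\le z$. Assertion (i) follows.

\medskip\noindent\emph{Second type error.} The thresholds of $q$ are within $2\delta_n$ of $t$. Since $\sum G\le1$, the Cauchy--Schwarz Inequality gives
$$\chi\ge n'\|p-q\|^2\ge K_1^2\sqrt{Ny}/6 .$$
If $K_1^2\ge12\mu$, acceptance implies $T_1+T_2\le-\chi/2$. By Lemma \ref{mom}, this has probability at most
$$K\Big(\frac\rho\chi+\frac N{n\chi}+\frac N{\chi^2}\Big)\le\frac K{\log^2n}+\frac K{K_1^4\,y}.$$
Choosing $K_1$ large proves (ii).
\end{proof}

\subsection{Proof of assertion (i) (ordinal data)}

If $N\log n\le n$, the result follows from Proposition \ref{basic}, since $e^{-y}\le1/y=\alpha/2$.

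Otherwise, apply (\ref{bern2}) to $\mathcal I_0$ with $z=3\log n$, and recall that $\ell/\delta_n^2\to\infty$. With probability at least $1-K/n$, all frequent categories have probability at least $\ell$ and all the others at most $7\ell$. Condition on such an $\mathcal I_0$. The merged table $p^\circ$ then satisfies the hypothesis of Proposition \ref{basic}. Merging is a nondecreasing map in each coordinate, so $p\in\MM$ implies $p^\circ\in\MM$. Viewing $p^\circ$ as carried by the frequent categories, we have $\|p-p^\circ\|\le2\tau(p)$, whence $\Delta(p^\circ)\ge\Delta(p)-2\tau(p)$. Proposition \ref{basic} gives both bounds.

\subsection{Proof of assertion (ii) (continuous data)}

Let $C$ be the copula of $P$. Given $\mathcal I_0$, the binned observations are drawn from $p_{C,t}$, where the $t_{i,k}$ are uniform order statistics. Since $n'/m\ge\log^5n/6$, Chernoff's bound shows that, with probability at least $1-1/n$, all gaps lie in $[1/(2m),2/m]$ for all $m\in\JJ$. In particular they exceed $\ell$. We condition on such an $\mathcal I_0$.

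By Proposition \ref{basic} (i), the first type error is at most $K|\JJ|/\log^2n$, which tends to $0$.

Now let $P$ have copula density $c\in B(s,M)$. Choose a power of two $m$ within a factor $2$ of $(n/\sqrt{\log\log n})^{2/(4s+d)}$. For large $n$, uniformly in $s$, we have $m\in\JJ$, and both $m^{-s}$ and $(Ny)^{1/4}/\sqrt n$ are at most $Kw_n(s)$. If the hypothesis of Proposition \ref{basic} (ii) holds, the second type error is at most $1/y+K/\log^2n$, which tends to $0$. It is therefore enough to show that $\Delta(P)\le Kw_n(s)$ when this hypothesis fails.

In that case Lemma \ref{approx} applies with $\varepsilon\le Kw_n(s)$, $\gamma=2\delta_n$ and some $c'\in B(s_{\max},M)\subset B(s,M)$. If $s\le3/4$, we conclude by (\ref{ap1}) and (\ref{march}). For any $s$, (\ref{ap2}) and (\ref{march}) give
$$\Delta(P)\le\|c-c'\|\le Kw_n(s)+K\delta_n^{s\wedge1}\log n .$$
One has $(s\wedge1)/2>2s/(4s+d)$ as soon as $s>1-d/4$. The last term is thus $o(w_n(s))$, uniformly on compact sets of such $s>0$. This settles the case $s\ge3/4$, and it also proves the last sentence of the theorem.\qed

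\section{Proof of Theorem \ref{lower}}

We use the random sign construction of \cite{Ing,Pan}. The perturbations have to preserve the margins, and a counting argument shows that they are far from the whole model. Constants may now depend on $b_0$ and $Q_0$, and we may take $Q_0$ dyadic.

\subsection{The prior}

Let $\psi$ be a $C^\infty$ function with compact support in $(0,1)$ such that $|\psi|\le1$, $\psi(1-u)=-\psi(u)$ and $\int_0^{1/2}\psi>0$. For $m\in\JJ$, divide $Q_0$ into $\nu\asymp m^d$ cubes of side $2/m$. Let $\Psi_{m,k}$ be the function $\psi^{\otimes d}$ transported affinely to the $k$-th cube. For $\sigma\in\{-1,1\}^\nu$ and $0<\varepsilon_m\le b_0$, set
$$dC_\sigma=dC_0+\varepsilon_m\sum_k\sigma_k\Psi_{m,k}(u)\,du .$$
This measure is nonnegative by {\bf AInf}. Its margins are uniform, because $\int\psi=0$ and $d\ge2$. So it is a copula. Let $p_\sigma$ be its table for the thresholds $k/m$. We draw $\sigma$ uniformly. In both applications below, $\varepsilon_m\to0$ and $n\varepsilon_m\to\infty$.

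\subsection{Distance to the model}

There is a constant $\kappa>0$ such that
$$\|p_\sigma-p_{\sigma'}\|=\kappa\varepsilon_m\,\mathrm{card}\{k:\sigma_k\ne\sigma_k'\}/\nu .$$
Take $C\in\mathcal C_n$ and round the thresholds to multiples of $n^{-2}$. By (\ref{lip}), this gives a $K/n$-net of $\mathcal H_m$ with at most $e^{Km\log n}$ elements. If $\Delta(p_\sigma)<\kappa\varepsilon_m/20$, then $p_\sigma$ is within $\kappa\varepsilon_m/16$ of a point of the net. Two sign vectors attached to the same point differ in at most $\nu/8$ places. By Hoeffding's Inequality, each point thus accounts for a prior mass at most $e^{-\nu/4}$. Since $m^d\ge m\log^2n$, we obtain
\begin{equation}\label{far}
\Delta(C_\sigma)\ge\Delta(p_\sigma)\ge\kappa\varepsilon_m/20
\end{equation}
with prior probability tending to $1$, uniformly in $m\in\JJ$.

\subsection{Likelihood ratios}

Let $\mathcal L_m$ be the density of the mixture of the $C_\sigma^{\otimes n}$ with respect to $C_0^{\otimes n}$. Let $g\le1/b_0$ be the density of the Lebesgue measure on $Q_0$ with respect to $C_0$. For $m\le m'$, each cube $k'$ of level $m'$ lies in exactly one cube $k(k')$ of level $m$, and
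$$\EE_0[\mathcal L_m\mathcal L_{m'}]=\EE_{\sigma,\sigma'}\Big(1+\varepsilon_m\varepsilon_{m'}\sum_{k'}\sigma_{k(k')}\sigma'_{k'}\int\Psi_{m,k(k')}\Psi_{m',k'}\,g\,du\Big)^n .$$
The products of signs are independent uniform signs, and each integral is at most $K/m'^d$ in absolute value. From $1+z\le e^z$ and $\cosh z\le e^{z^2/2}$ we get
\begin{equation}\label{second}
\EE_0[\mathcal L_m\mathcal L_{m'}]\le\exp\big(K_2n^2\varepsilon_m^2\varepsilon_{m'}^2/m'^d\big).
\end{equation}
If a prior with likelihood ratio $\mathcal L$ gives mass $1-o(1)$ to the alternative, every test has risk at least $1-\frac12(\EE_0\mathcal L^2-1)^{1/2}-o(1)$. This applies in particular to tests based on the binned data.

For assertion (i), take $\varepsilon_m=a_0v_n(m)$. Then $\EE_0\mathcal L_m^2\le\exp(K_2a_0^4)$. For small $a_0$, the result follows from (\ref{far}) with $a=\kappa a_0/20$.

For assertion (ii), put $y=\log\log n$ and define $s_m$ by $m=(n/\sqrt y)^{2/(4s_m+d)}$. There are at least $(\log n)/K$ powers of two $m$ with $s_m\in[s_{\min},s_{\max}]$, and all of them lie in $\JJ$. Draw $m$ uniformly among them, and take
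$$\varepsilon_m=a_0(m^dy)^{1/4}/\sqrt n=a_0m^{-s_m}=a_0w_n(s_m).$$
The modulus of order $r$ of the perturbation is at most $K\varepsilon_m\min(1,m\delta)^r\le Ka_0\delta^{s_m}$. For small $a_0$, the density of $C_\sigma$ is therefore in $B(s_m,M)$. By (\ref{far}), the prior gives mass $1-o(1)$ to $\Gamma_c(\kappa a_0/20)$.

If $K_2a_0^4\le1/2$, the bound (\ref{second}) is at most $\exp(ym/(2m'))$. The pairs with $m'/m\le2^y$ form a fraction $O(y/\log n)$ of all pairs, and each gives at most $\sqrt{\log n}$. Each of the other pairs gives at most $\exp(y2^{-y})$. Hence $\EE_0\mathcal L^2\to1$.

All the laws used in this section have uniform margins.\qed

\section{Appendix A: Proof of Lemma \ref{dim}}

\subsection{A weighted divergence}

For real $a$ and $g\ge0$, let $\varphi(a,g)=a^2/(|a|+g)$, with $0/0=0$. Set $\Phi(f,g)=\sum_x\varphi(f(x),g(x))$. We use three elementary properties.
\begin{enumerate}
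\item[(P1)] The function $\varphi$ is convex and positively homogeneous, hence subadditive in $(a,g)$. So $\Phi$ does not increase when the same Markov kernel is applied to $f$ and $g$.
\item[(P2)] The function $\sqrt{\varphi(\cdot,g)}$ is even, and it is increasing and subadditive on $\mathbb R_+$. So $\sqrt{\Phi(\cdot,g)}$ satisfies the triangle inequality.
\item[(P3)] The function $\varphi(\cdot,g)$ is superadditive on $\mathbb R_+$, being convex and zero at $0$.
\end{enumerate}

Let $\sigma_j=\pi_0+\dots+\pi_j\in[3/4,1]$. Since $\Pi_j\Pi_k=\Pi_{\max(j,k)}$, we have
$$S^k=\sigma_0^k\Pi_0+\sum_{j\ge1}(\sigma_j^k-\sigma_{j-1}^k)\Pi_j\qquad(k\in\mathbb Z).$$
For $k=-1$ and $k=2$, the coefficient of $\Pi_j$ is at most $2\pi_j$ in absolute value. Put $g=Sq$. It follows that $Sg\le2g$ and that $|f|\le2S|Sf|$ for all $f$. By (P1),
\begin{equation}\label{equiv}
\begin{aligned}
\Phi(f,g)&\le2\Phi(f,Sg)\le8\Phi(S|Sf|,Sg)\le8\Phi(Sf,g),\\
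\Phi(Sf,g)&\le2\Phi(Sf,Sg)\le2\Phi(f,g).
\end{aligned}
\end{equation}
Moreover $(\sqrt{Sp}+\sqrt g)^2\le4(|Sp-g|+g)$, so that $\Phi(Sp-g,g)\le4h^2(Sp,g)$. With (\ref{equiv}), this proves (\ref{huber}).

Finally, let $x$ belong to a dyadic box $B$ of side $2^j$, $j\ge1$. Then
$$g(B)\le2^{jd}\Big(\Pi_jq(x)+\sum_{k>j}\pi_k\Pi_kq(x)\Big),$$
and therefore
\begin{equation}\label{reg}
g(x)\ge\kappa_j\,g(B),\qquad\kappa_j=\pi_j2^{-jd}.
\end{equation}

\subsection{Coding the thresholds}

Let $p=p_{C,t}$ with $h(Sp,g)\le R$, so that $\Phi(p-q,g)\le32R^2$. Put $\theta=1/80$ and $\gamma_j=\kappa_j\theta^24^{-j}/(4d^2)$. We modify $t$ step by step until it is determined by a short code, given $C$, $q$ and $R$.

The steps are indexed by $j=J,J-1,\dots,1$ and, for each $j$, by $i=1,\dots,d$. When level $j$ begins, all thresholds whose index is a multiple of $2^j$ are \emph{frozen}: they are determined by the code and are never changed again. The step $(j,i)$ freezes the $t_{i,k}$ with $k$ an odd multiple of $2^{j-1}$. We shall check that it changes the table by a function $f$ such that
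\begin{equation}\label{step}
\sqrt{\Phi(f,g)}\le\theta R\,2^{-j}/d .
\end{equation}
By (P2) and induction, the current table $\tilde p$ then always satisfies
$$\sqrt{\Phi(\tilde p-p,g)}\le\theta R\qquad\text{and}\qquad\Phi(\tilde p-q,g)\le49R^2.$$

Consider the step $(j,i)$. The dyadic boxes of side $2^j$ form $W=m2^{-j}$ slabs, according to their $i$-th side. To each box $B$ corresponds a rectangle $R_B\subset[0,1]^d$, which is determined by the frozen thresholds. Let $B^-$ be the lower half of $B$ in direction $i$, and let $F_B(v)=C(R_B\cap\{u_i\le v\})$. This function is continuous and nondecreasing. For a slab $a$, and for $v,v'$ between its two frozen endpoints, put
\begin{align*}
e_a(v)&=\sum_{B\subset a}\varphi\big(F_B(v)-q(B^-),g(B)\big),\\
\delta_a(v,v')&=\sum_{B\subset a}\varphi\big(F_B(v)-F_B(v'),g(B)\big).
\end{align*}
These functions are determined by the code written so far. Let $v_a$ be the current value of the middle threshold of the slab. Then $F_B(v_a)=\tilde p(B^-)$, and (P1) gives $\sum_ae_a(v_a)\le49R^2$.

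We first record the integers $z_a=1+\lfloor We_a(v_a)/(49R^2)\rfloor$. Their sum is at most $2W$, so there are at most $4^W$ possibilities. Let $v^-$ and $v^+$ be the smallest and the largest $v$ such that $e_a(v)\le49R^2z_a/W$. Then $v_a\in[v^-,v^+]$, and (P2) gives $\delta_a(v^-,v^+)\le196R^2z_a/W$.

Starting from $v^-$, mark successive points of $[v^-,v^+]$ such that $\delta_a$ equals $\gamma_jR^2/W$ between consecutive marks, for as long as this is possible. By (P3) and the monotonicity of the $F_B$, there are at most $1+196z_a/\gamma_j\le197z_a/\gamma_j$ marks. We record the last mark $v'_a\le v_a$. It satisfies $\delta_a(v'_a,v_a)\le\gamma_jR^2/W$. By the arithmetic-geometric mean inequality, there are at most $(394/\gamma_j)^W$ possibilities for the marks of all the slabs.

In each slab, we now replace every threshold up to the middle one by its minimum with $v'_a$, and we freeze the middle one. Only the points with $u_i\in(v'_a,v_a]$ change cell, and they stay in the same box. The change $f$ of the table thus satisfies
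$$\sum_{x\in B}|f(x)|\le2\big(F_B(v_a)-F_B(v'_a)\big).$$
By (\ref{reg}) and (P3),
$$\Phi(f,g)\le\frac1{\kappa_j}\sum_B\varphi\Big(\sum_{x\in B}|f(x)|,\,g(B)\Big)\le\frac4{\kappa_j}\sum_a\delta_a(v'_a,v_a)\le\frac{4\gamma_jR^2}{\kappa_j},$$
which is (\ref{step}).

After the last step all thresholds are frozen, so the code determines the final table. Since $\log(1/\gamma_j)\le Kj$, the logarithm of the number of codes is at most
$$d\sum_{j\ge1}m2^{-j}\log(1576/\gamma_j)\le K_dm .$$

\subsection{Diameter of a class}

Let $p$ and $p'$ be two tables as above with the same code. Then $\Phi(p-p',g)\le4\theta^2R^2$, and (\ref{equiv}) gives $\Phi(Sp-Sp',g)\le8\theta^2R^2$.

On the set $E=\{Sp+Sp'<\theta g\}$ we have $(\sqrt g-\sqrt{Sp})^2\ge g/4$. Hence $g(E)\le4R^2$, and $E$ contributes at most $4\theta R^2$ to $h^2(Sp,Sp')$. Outside $E$ we have $Sp+Sp'\ge\frac\theta2(|Sp-Sp'|+g)$, so that
$$\big(\sqrt{Sp}-\sqrt{Sp'}\big)^2\le\frac{(Sp-Sp')^2}{Sp+Sp'}\le\frac2\theta\,\varphi(Sp-Sp',g).$$
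Altogether $h^2(Sp,Sp')\le20\theta R^2=R^2/4$.\qed

\section{Appendix B: Proof of Lemma \ref{env}}

\subsection{Size of the nets}

Apply (\ref{bern}) to $\mathcal I_1$ with $z=3\log n$. Since the gaps of $t$ are at least $\ell$ and $\ell/\delta_n^2\to\infty$, we have $t\in\Theta$ with probability at least $1-K/n$. We condition on such an $\mathcal I_1$.

Let $t'\in\Theta$, and cut $[0,1]$ into $W=\lceil144\delta_n^2/(L\ell)^2\rceil$ equal intervals. The indices $k$ for which $t'_{i,k}$ falls in a given interval are consecutive. Over these indices, $t'_{i,k}-\hat t_{i,k}$ varies by at most $3\delta_nW^{-1/2}\le L\ell/4$. As $1/n\le\ell/4$, the sequence $k\mapsto t'_{i,k}-\hat t_{i,k}$ is within $L\ell/2$ of a step function with at most $W$ steps and values in $n^{-1}\mathbb Z\cap[-1,1]$.

There are at most $e^{KW\log n}$ $d$-tuples of such functions. Keeping one element of $\Theta$ for each tuple that occurs yields an $L\ell$-net. Now $\delta_n^2/\ell^2\le6m/\log^3n\le6L_*^2$, so $W\le K(L_*/L)^2$. With {\bf A0}, we get
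\begin{equation}\label{eta}
\eta_L\le K(L_*/L)^2\log n/n .
\end{equation}

\subsection{Selection of the envelope}

Take $t'\in\Theta_L$ with $|t'-t|_\infty\le L\ell$, and let $a=p_{C,t'}\in\mathcal Q_L$. The gaps of $t$ are at least $\ell$, so $t'_{i,k-L}\le t_{i,k}\le t'_{i,k+L}$ whenever these indices lie in $\{0,\dots,m_i\}$. The cells of a point $u$ for $t$ and for $t'$ are therefore at distance at most $L$. This coupling gives
\begin{equation}\label{coupl}
p\le a^{[L]},\qquad a^{[2L]}\le p^{[3L]}\le a^{[4L]}.
\end{equation}
For all $a',b\in\mathcal Q_L$, one has $0\le f_{a'b}\le1$ and
\begin{equation}\label{pf}
p(f_{a'b})=(6L+1)^{-d}\sum_{z\in E_{a'b}}p^{[3L]}(z).
\end{equation}
By (\ref{bern2}) and a union bound, with probability at least $1-2/n^2$ all these functions satisfy
$$\hat p(f)\le2p(f)+\eta_L\qquad\text{and}\qquad p(f)\le2\hat p(f)+\eta_L.$$
We work on this event.

By (\ref{coupl}) and (\ref{pf}), $p(f_{a'a})\le\beta_{a'a}$ for all $a'$. Thus $a$ is admissible. Let $b$ be the admissible table which is selected. The definition of $E_{ab}$, together with (\ref{coupl}) and (\ref{pf}), gives $\beta_{ab}\le p(f_{ab})/8$. Therefore
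$$p(f_{ab})\le2\hat p(f_{ab})+\eta_L\le4\beta_{ab}+3\eta_L\le\tfrac12p(f_{ab})+3\eta_L,$$
that is, $p(f_{ab})\le6\eta_L$.

Let $x\in\mathcal Z_L$ and $|z-x|_\infty\le L$. Then
$$a^{[2L]}(z)\ge a^{[L]}(x)\ge p(x)>8b^{[5L]}(x)\ge8b^{[4L]}(z),$$
so $z\in E_{ab}$. Hence $f_{ab}\ge3^{-d}$ on $\mathcal Z_L$, and $p(\mathcal Z_L)\le6\cdot3^d\eta_L$. We conclude by (\ref{eta}) and a union bound over $L$.\qed

\section{Appendix C: Proof of Lemma \ref{mom}}

Put $\lambda_x=n'p(x)$. Expanding the square gives the decomposition, with
$$T_1=2\sum_x(Z_x-\lambda_x)\frac{p(x)-q(x)}{G(x)},\qquad\xi_x=\frac{(Z_x-\lambda_x)^2-Z_x}{n'G(x)}.$$
Then $\EE T_1^2=4n'\sum p(p-q)^2/G^2\le4\rho\chi$.

For a Poisson variable $Z$ of mean $\lambda$, the variable $(Z-\lambda)^2-Z$ is centered with variance $2\lambda^2$. Its fourth moment is a polynomial in $\lambda$ which is $O(\lambda^2)$ at zero and $O(\lambda^4)$ at infinity, so it is at most $K(\lambda^2+\lambda^4)$. Thus
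$$\EE\xi_x^2=\frac{2p(x)^2}{G(x)^2},\qquad\EE\xi_x^4\le K\frac{p(x)^2}{G(x)^2}\Big(\frac1{(n'G(x))^2}+\frac{p(x)^2}{G(x)^2}\Big)\le K\rho^2\frac{p(x)^2}{G(x)^2}.$$
Finally,
$$\sum\frac{p^2}{G^2}\le10N\sum\frac{q^2+(p-q)^2}{G}\le10N(7+\chi/n'),$$
which gives both bounds.\qed

\section{Appendix D: Proof of Lemma \ref{approx}}

Let $E_t$ be the operator which averages over the rectangles defined by $t$. In a given coordinate, let $I_k$ and $I'_k$ be the intervals defined by $t$ and by $t'$. Their lengths are the margins of the two tables, so
\begin{equation}\label{len}
\sum_k\big||I_k|-|I'_k|\big|\le\varepsilon .
\end{equation}

\subsection{Proof of Relation (\ref{ap1})}

Consider disjoint rectangles with sides at most $4/m$. By (\ref{Kf}) and Poincar\'e's Inequality, replacing a function $f$ by its mean on each of them costs at most $K\omega_1(f,1/m)$ in $L_1$. Thus $\|c-E_tc\|\le K\omega_1(c,1/m)$. By (\ref{len}), the $I'_k$ longer than $4/m$ have total length at most $2\varepsilon$. Since $c'$ has uniform margins, it follows that
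$$\|c'-E_{t'}c'\|\le K\omega_1(c',1/m)+4d\varepsilon .$$
In each coordinate, map every nonempty $I'_k$ affinely onto $I_k$. This nondecreasing map sends $c'$ to a law $Q\in\MM$ on $(0,1)^d$. It sends $E_{t'}c'$ to a histogram at distance $\varepsilon$ from $E_tc$. Hence
$$\|c-Q\|\le\|c-E_tc\|+\varepsilon+\|c'-E_{t'}c'\|.$$
Applying the quantile functions of $P$ gives $\Delta(P)\le\|c-Q\|$.

\subsection{Proof of Relation (\ref{ap2})}

We first show that
\begin{equation}\label{shift}
\|p_{c',t}-p_{c',t'}\|\le K(\varepsilon+\omega_1(c',\gamma)).
\end{equation}
We may assume that $1/\gamma$ is an integer, and we change the thresholds of one coordinate at a time. View $c'$ as a function $F$ of this coordinate with values in $L_1([0,1]^{d-1})$. The table changes by at most $\sum_k\|\int_{I_k}F-\int_{I'_k}F\|$.

Let $\bar F$ be the average of $F$ over the regular partition of mesh $\gamma$. Then $\|\bar F(u)\|=1$ and $\int\|F-\bar F\|\le2\omega_1(c',\gamma)$. Moreover, the norms of the jumps of $\bar F$ sum to at most $\omega_1(c',\gamma)/\gamma$. Let $V$ map each $I_k$ affinely onto $I'_k$, so that $|V(u)-u|\le\gamma$. A jump can separate $u$ from $V(u)$ only if it lies within $\gamma$ of $u$. With (\ref{len}), we get
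$$\sum_k\Big\|\int_{I_k}\bar F-\int_{I'_k}\bar F\Big\|\le\int|V'-1|+\int\|\bar F-\bar F\circ V\|\le\varepsilon+2\omega_1(c',\gamma).$$
This proves (\ref{shift}). For $f=c-c'$ it follows that
$$\|E_tf\|=\|p_{c,t}-p_{c',t}\|\le K(\varepsilon+\omega_1(c',\gamma)).$$

It remains to compare $\|f\|$ with $\|E_tf\|$. We adapt the argument used for regular grids in \cite{Ing,APS}. Group the rectangles of $t$ into blocks with $r$ intervals per side. On a block, a polynomial of degree less than $r$ with zero mean on each rectangle vanishes. This is clear in one variable, where the polynomial would have $r$ roots, and it follows in general by tensorization. After rescaling by $m$, the shapes of the blocks range over a compact set. Hence $\|\wp\|\le K\|E_t\wp\|$ for every function $\wp$ which is such a polynomial on each block.

By (\ref{Kf}) and the Bramble--Hilbert Lemma, one can choose $\wp$ with $\|f-\wp\|\le K\omega_r(f,1/m)$. Therefore
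$$\|f\|\le(1+K)\|f-\wp\|+K\|E_tf\|,$$
and (\ref{ap2}) follows.\qed

\begin{thebibliography}{99}
\small
\bibitem{ADK} Acharya, J., Daskalakis, C. and Kamath, G. (2015). Optimal testing for properties of distributions. \emph{Adv. Neural Inf. Process. Syst.} 28. arXiv:1507.05952.
\bibitem{APS} Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{J. Nonparametr. Stat.} 30.
\bibitem{BW} Balakrishnan, S. and Wasserman, L. (2018). Hypothesis testing for high-dimensional multinomials: a selective review. \emph{Ann. Appl. Stat.} 12.
\bibitem{BG} Baringhaus, L. and Gr\"ubel, R. (2025). Pattern-based tests for two-dimensional copulas. \emph{Bernoulli} 31.
\bibitem{Batu} Batu, T., Fischer, E., Fortnow, L., Kumar, R., Rubinfeld, R. and White, P. (2001). Testing random variables for independence and identity. \emph{Proc. FOCS}.
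\bibitem{BKS} Berrett, T., Kontoyiannis, I. and Samworth, R. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.} 49.
\bibitem{BRS} Bickel, P., Ritov, Y. and Stoker, T. (2006). Tailor-made tests for goodness of fit to semiparametric hypotheses. \emph{Ann. Statist.} 34.
\bibitem{B83} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.
\bibitem{B06} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.
\bibitem{CEL} Can, S. U., Einmahl, J. and Laeven, R. (2020). Goodness-of-fit testing for copulas: a distribution-free approach. \emph{Bernoulli} 26.
\bibitem{DKW} Daskalakis, C., Kamath, G. and Wright, J. (2018). Which distribution distances are sublinearly testable? \emph{Proc. SODA}. arXiv:1708.00002.
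\bibitem{DL} Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\bibitem{DK} Diakonikolas, I. and Kane, D. (2016). A new approach for testing properties of discrete distributions. \emph{Proc. FOCS}.
\bibitem{Fer} Fermanian, J.-D. (2005). Goodness-of-fit tests for copulas. \emph{J. Multivariate Anal.} 95.
\bibitem{FRW} Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M. (2015). Asymptotic total variation tests for copulas. \emph{Bernoulli} 21.
\bibitem{GT} Gayraud, G. and Tribouley, K. (2009). A test of goodness-of-fit for the copula densities. arXiv:0902.4842.
\bibitem{GRB} Genest, C., R\'emillard, B. and Beaudoin, D. (2009). Goodness-of-fit tests for copulas: a review and a power study. \emph{Insurance Math. Econom.} 44.
\bibitem{Ing} Ingster, Yu. I. (2000). Adaptive chi-square tests. \emph{J. Math. Sci.} 99.
\bibitem{JS} Johnen, H. and Scherer, K. (1977). On the equivalence of the $K$-functional and moduli of continuity and some applications. \emph{Lecture Notes in Math.} 571. Springer.
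\bibitem{LC} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.
\bibitem{Nag} Nagaev, S. V. (1979). Large deviations of sums of independent random variables. \emph{Ann. Probab.} 7.
\bibitem{Ols} Olsson, U. (1979). Maximum likelihood estimation of the polychoric correlation coefficient. \emph{Psychometrika} 44.
\bibitem{Pan} Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory} 54.
\bibitem{Spo} Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24.
\end{thebibliography}

\end{document}
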